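\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\alg}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
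\newcommand{\diag}{\operatorname{diag}}
\newcommand{\svdb}{\text{\normalfont\scshape svdb}}
\newcommand{\ssvdb}{\overline{\svdb}}
\newcommand{\err}{\text{\normalfont\scshape Error}}
\newcommand{\opt}{\text{\normalfont\scshape Opt}}
\newcommand{\shr}{\text{\normalfont\scshape Shrink}}
\newcommand{\allrange}{\text{\normalfont\scshape AllRange}}
\newcommand{\allpred}{\text{\normalfont\scshape AllPredicate}}

\title{Error of query sets under arbitrary private mechanisms:\\ the singular value bound on bounded cell counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular value bound of Li and Miklau measures the difficulty of a workload of linear queries for the matrix mechanism. We ask how much of the bound survives when the mechanism is arbitrary and each cell count lies in a known range. The basic case is a relation without duplicates, whose data vector consists of bits.

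Our main result applies to every workload and every choice of ranges. Under $\mu$-Gaussian differential privacy with $\mu\le1$, a semidefinite program gives the optimal worst-case total squared error of all mechanisms within a factor of $3.1$. The factor tends to $e$ as $\mu\to0$. Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $0<\delta\le\epsilon^2/16$, the factor is $11\ln(2/\delta)$. The upper bound comes from running the matrix mechanism on a shrunken copy of the workload.

For data cubes on $n$ bits, the program is within a factor of two of the singular value bound computed from only the largest $\mu n/2$ singular values. For equal ranges and Gaussian privacy with $\mu\le1$, we find the best lower bound that depends only on singular values, up to a constant. We also determine the exact worst-case gap between the supreme singular value bound and the optimal matrix mechanism on $n$ cells.
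\end{abstract}

\section{Introduction}

A private mechanism can answer some sets of queries far more accurately than others. Li and Miklau~\cite{LM} explained this difference through the spectrum of the workload. If a workload on $n$ cells has singular values $\lambda_1\ge\dots\ge\lambda_n$, then the total squared error of every instance of the matrix mechanism~\cite{LHRMM} is at least $\frac1n(\lambda_1+\dots+\lambda_n)^2$ times a factor fixed by the privacy parameters. They showed that this bound is attained for data cubes. They also stressed that it is conditional: it says nothing about mechanisms whose error depends on the data.

Later work extended bounds of this kind to all mechanisms, first with polylogarithmic losses~\cite{NTZ,Nik} and then, for sufficiently large databases, with a loss independent of the workload~\cite{ENU}. These arguments obtain their dependence on $\epsilon$ from databases in which a cell can hold $1/\epsilon$ or more tuples. Such databases need not exist. When a relation has no duplicates and each possible tuple has its own cell, the data vector is a bit vector. The same is true of a simple graph, a binary event stream, and the secret-bit model of Dinur and Nissim~\cite{DN}.

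On bit vectors the singular value bound can be false. For the identity workload it is of order $n/\epsilon^2$, yet answering $1/2$ to every query has error $n/4$. This raises several questions. What replaces the bound? Do singular values still determine the error? How much can a mechanism gain by inspecting the data, choosing its measurements adaptively, or using nonlinear inference?

We study these questions when the data vectors form a \emph{box}, meaning that each count $x_i$ ranges over $\{0,\dots,b_i\}$. Our contributions are the following.

\begin{itemize}
\item Our main result is a lower bound on the worst-case total squared error of every private mechanism, for every workload and every box. It is matched by a data-oblivious linear mechanism, which applies the matrix mechanism to part of the workload and answers the remainder with a constant. Under $\mu$-Gaussian differential privacy with $\mu\le1$, the two bounds differ by a factor of at most $3.1$. Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $0<\delta\le\epsilon^2/16$, they differ by at most $11\ln(2/\delta)$ (Theorem~\ref{thm:opt}).

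\item When all $b_i$ equal $b$, we evaluate the bound in closed form for variable-agnostic and data cube workloads. Up to a factor of two, only the largest $\mu bn/2$ singular values count (Theorem~\ref{thm:homog}). For range queries on bits, we find the leading constant of the optimal error under Gaussian privacy as $\mu\to0$ and $\mu n\to\infty$ (Theorem~\ref{thm:range}).

\item We determine how far spectral bounds can be improved. For equal $b_i$ and Gaussian privacy with $\mu\le1$, we give a function of the singular values that bounds the error of all mechanisms and is optimal, up to a constant, for every spectrum (Theorem~\ref{thm:spectral}). We also show that the supreme singular value bound of~\cite{LM} underestimates the error of the matrix mechanism by a worst-case factor of exactly $\sum_{i\le n}(\sqrt i-\sqrt{i-1})^2$ (Theorem~\ref{thm:supreme}).
\end{itemize}

To our knowledge, the optimal error of a general workload on bit vectors was not previously known as a function of the privacy level, even up to polylogarithmic factors.

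The scope of the main result is limited in three ways. It concerns total squared error, and its analogue for the error of the worst query is false. It concerns boxes, and does not characterize the error on sparse databases. Finally, the lower bound applies to pure $\epsilon$-differential privacy, but we give no matching mechanism in that case.

Section~\ref{sec:def} gives definitions and Section~\ref{sec:mech} describes the mechanism. Section~\ref{sec:lb} states and proves the lower bound. Section~\ref{sec:analysis} relates it to singular values, and Section~\ref{sec:compare} compares it with the error of data-dependent mechanisms. The remaining proofs are in Appendix~\ref{app}.

\section{Definitions \& Background}\label{sec:def}

This section fixes the data model, the privacy definitions, and the facts about the matrix mechanism that we use.

\subsection{Data model \& linear queries}

A data vector $\x$ lists $n$ nonnegative integer cell counts. Two data vectors are \emph{neighbors} if they differ by one in a single cell. A workload is a real $m\times n$ matrix $\W$ whose rows are queries. Its columns are $\w_1,\dots,\w_n$, and its true answer is $\W\x$.

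\begin{definition}[Box]
Given positive integer capacities $b_1,\dots,b_n$, the box is $\XX=\prod_i\{0,\dots,b_i\}$. Its center is $\mathbf c=(b_1/2,\dots,b_n/2)^T$, and we write $\HH=\diag(\mathbf c)$. The box has \emph{uniform capacity} $b$ if every $b_i$ equals $b$.
\end{definition}

Bit vectors form the box of uniform capacity one. All our results are unchanged if the box is translated. The lower bounds therefore also apply to the databases obtained from any fixed database by inserting at most $b_i$ tuples into cell $i$.

\begin{definition}[Worst-case total error]
For a randomized algorithm $\alg:\XX\to\mathbb R^m$,
\[\err(\alg,\W)=\max_{\x\in\XX}\E\|\alg(\x)-\W\x\|_2^2 .\]
\end{definition}

\subsection{Differential privacy \& stability}

An algorithm is $(\epsilon,\delta)$-differentially private if $\Pr[\alg(\x)\in S]\le e^\epsilon\Pr[\alg(\x')\in S]+\delta$ for all neighbors $\x,\x'$ and all events $S$. It satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if, for each pair of neighbors, some randomized map sends $N(0,1)$ and $N(\mu,1)$ to the two output distributions~\cite{DRS}. We write $\opt_{\epsilon,\delta}(\W)$ and $\opt_\mu(\W)$ for the infimum of $\err(\alg,\W)$ over these two classes. The box is left implicit.

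The sensitivity $\Delta_\A$ of a matrix $\A$ is the largest Euclidean norm of a column. Adding independent Gaussian noise of standard deviation $\Delta_\A/\mu$ to $\A\x$ satisfies $\mu$-GDP. For $\epsilon\le1$, it satisfies $(\epsilon,\delta)$-differential privacy when $1/\mu^2$ equals $P(\epsilon,\delta)=2\ln(2/\delta)/\epsilon^2$~\cite{DR}.

Our lower bound needs only the following consequence of either definition.

\begin{definition}[Stability]
The affinity of two distributions with densities $p$ and $q$, with respect to a common measure, is $\int\sqrt{pq}$. An algorithm is \emph{$\nu$-stable} if its output distributions on any two neighbors in $\XX$ have affinity at least $(1+\nu^2/4)^{-1/2}$.
\end{definition}

\begin{proposition}\label{prop:stable}
A $\mu$-GDP algorithm is $\nu$-stable with $\nu^2=4(e^{\mu^2/4}-1)$. For $\delta<1$, an $(\epsilon,\delta)$-differentially private algorithm is $\nu$-stable with
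\[\nu^2=4\left(\frac{\cosh^2(\epsilon/2)}{(1-\delta)^2}-1\right).\]
This is at most $2\epsilon^2$ when $\epsilon\le1$ and $\delta\le\epsilon^2/16$.
\end{proposition}

The proof is in App.~\ref{app:stable}.

\subsection{Linear algebra notation}

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the largest singular value, and $\|\cdot\|_*$ for the sum of the singular values. Also, $\langle\W,\Z\rangle=\tr(\W\Z^T)$ and $t_+=\max(t,0)$. A workload of rank $r$ has a singular value decomposition $\W=\sum_{j\le r}\lambda_j\uu_j\vv_j^T$ with $\lambda_1\ge\dots\ge\lambda_r>0$. We put $\lambda_j=0$ for $j>r$. The singular value bound, or SVD bound, is $\svdb(\W)=\|\W\|_*^2/n$.

The matrix mechanism factors $\W=\R\A$, answers the strategy $\A$ with Gaussian noise, and multiplies the result by $\R$. Its minimum total error is $\gamma(\W)^2/\mu^2$, where
\[\gamma(\W)=\min\{\|\R\|_F\,\Delta_\A:\ \R\A=\W\}.\]
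The following facts are known. See~\cite{ENU,NT} for (i), \cite{LM} for (ii) and (iii), and~\cite{Nik,NT} for (iv).

\begin{proposition}\label{prop:gamma}
For every workload $\W$:
\begin{enumerate}\itemsep0pt
\item[(i)] $\gamma$ is a norm, and $\gamma(\W)^2=\min\{\tr(\Sig):\ \Sig\succeq\w_i\w_i^T\text{ for all }i\}$;
\item[(ii)] $\svdb(\W)\le\gamma(\W)^2\le\|\W\|_F^2$;
\item[(iii)] $\gamma(\W)^2\le\|\W\|_*\cdot\max_i\sum_j\lambda_j\vv_j(i)^2$;
\item[(iv)] $\gamma(\W)=\max_p\|\W\diag(\sqrt{p_1},\dots,\sqrt{p_n})\|_*$, where $p$ ranges over probability vectors.
\end{enumerate}
\end{proposition}

\section{The Shrunken Matrix Mechanism}\label{sec:mech}

In this section we describe a biased form of the matrix mechanism and the program that optimizes it.

\subsection{The mechanism}

On a box, some components of the answer vary too little to be worth measuring. We therefore choose a surrogate workload $\W'$, answer it with the matrix mechanism, and evaluate the remainder $\W-\W'$ at the center of the box. Approximate factorizations of this kind also appear in~\cite{Yuan,ENU}.

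\begin{definition}[Shrunken matrix mechanism]
Given an $m\times n$ matrix $\W'=\R\A$, the mechanism outputs
\[\mathcal S(\x)=\R\Big(\A\x+\frac{\Delta_\A}{\mu}\mathbf z\Big)+(\W-\W')\mathbf c,\]
where $\mathbf z$ is a standard Gaussian vector.
\end{definition}

This is a post-processing of the Gaussian mechanism. It is therefore private on all data vectors, including those outside the box.

\subsection{Measuring \& minimizing error}

With an optimal factorization of $\W'$, the error at $\x$ is
\[\gamma(\W')^2/\mu^2+\|(\W-\W')(\x-\mathbf c)\|_2^2 .\]
The second term is largest at a vertex of the box, where $\x-\mathbf c=\HH\mathbf y$ for a sign vector $\mathbf y$. The matrix $\mathbf y\mathbf y^T$ is a \emph{correlation matrix}: it is positive semidefinite with unit diagonal. We relax the maximum to all such matrices.

\begin{definition}[Shrinkage bound]
For an $m\times n$ matrix $\B$, let $\beta(\B)=\max_\C\tr(\B\HH\C\HH\B^T)$, where $\C$ ranges over $n\times n$ correlation matrices. The shrinkage bound of $\W$ is
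\[\shr_\mu(\W)=\min_{\W'}\Big\{\frac{\gamma(\W')^2}{\mu^2}+\beta(\W-\W')\Big\}.\]
\end{definition}

The preceding discussion proves the following.

\begin{proposition}[Total error]\label{prop:upper}
For every workload and every box, some shrunken matrix mechanism has worst-case total error at most $\shr_\mu(\W)$.
\end{proposition}

By Prop.~\ref{prop:gamma}(i) and duality for $\beta$, the shrinkage bound is the minimum of $\tr(\Sig)/\mu^2+\tr(\D)$ over $\W'$, $\Sig$ and diagonal $\D$, subject to
\[\Sig\succeq\w_i'\w_i'^T\ \text{ for all }i,\qquad \D\succeq\HH(\W-\W')^T(\W-\W')\HH .\]
Schur complements turn this into a semidefinite program of size polynomial in $m$ and $n$. We also need two properties of $\beta$, proved in App.~\ref{app:mech}.

\begin{lemma}\label{lem:beta}
For every $\B$:
\begin{enumerate}\itemsep0pt
\item[(i)] $\|\B\HH\|_F^2\le\beta(\B)\le n\|\B\HH\|_{\rm op}^2$;
\item[(ii)] $\sqrt{\beta(\B)}=\max\{\langle\B\HH,\Z\rangle:\ \gamma(\Z)\le1\}$.
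\end{enumerate}
\end{lemma}

\section{The Lower Bound}\label{sec:lb}

We now show that the shrinkage bound limits every private mechanism. Section~\ref{sec:lb:state} gives the statement and its consequences, and Section~\ref{sec:lb:proof} gives the proof.

\subsection{The bound for arbitrary mechanisms}\label{sec:lb:state}

\begin{theorem}\label{thm:main}
For every workload $\W$, every box, all $\nu,s>0$, and every $\nu$-stable algorithm $\alg$,
\[\err(\alg,\W)\ \ge\ s^2e^{-s^2}\,\shr_{s\nu}(\W).\]
In particular, $\err(\alg,\W)\ge\shr_\nu(\W)/e$.
\end{theorem}

The definition gives $\shr_\nu(\W)\ge(\mu/\nu)^2\shr_\mu(\W)$ whenever $\nu\ge\mu$. Combining this with Theorem~\ref{thm:main} and Props.~\ref{prop:stable} and~\ref{prop:upper} yields our characterization. For part (ii), take $\nu^2=2\epsilon^2$ and use $4e<11$.

\begin{theorem}\label{thm:opt}
The following hold for every workload and every box.
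\begin{enumerate}
\item[(i)] For every $\mu>0$,
\[\opt_\mu(\W)\le\shr_\mu(\W)\le e\cdot\frac{e^{\mu^2/4}-1}{\mu^2/4}\cdot\opt_\mu(\W).\]
The factor on the right is below $3.1$ for $\mu\le1$ and tends to $e$ as $\mu\to0$.
\item[(ii)] For $0<\epsilon\le1$, $0<\delta\le\epsilon^2/16$ and $\mu=P(\epsilon,\delta)^{-1/2}$,
\[\opt_{\epsilon,\delta}(\W)\le\shr_\mu(\W)\le11\ln(2/\delta)\,\opt_{\epsilon,\delta}(\W).\]
\end{enumerate}
\end{theorem}

The constant $e$ in (i) cannot be replaced by a number below $\pi/2$. As $\mu\to0$, the shrinkage bound tends to $\beta(\W)$, while the constant answer $\W\mathbf c$ has error $\max_{\mathbf y\in\{\pm1\}^n}\|\W\HH\mathbf y\|_2^2$. The supremum of the ratio of these quantities is the constant $\pi/2$ of the positive semidefinite Grothendieck inequality~\cite{AN}. The logarithm in (ii) is also necessary. For one cell of large capacity, the shrinkage bound is close to $P(\epsilon,\delta)$, while Laplace noise has error $2/\epsilon^2$.

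When the capacities are large compared with $1/\nu$, a small value of $s$ recovers the original SVD bound with a leading constant close to one.

\begin{corollary}\label{cor:wide}
If all capacities are at least $b$, then every $\nu$-stable algorithm has error at least
\[\max\Big\{\frac{1}{e(\nu^2+4/b^2)},\ \frac{e^{-4/(\nu b)}}{\nu^2}\Big\}\cdot\gamma(\W)^2 .\]
The same holds with $\svdb(\W)$ in place of $\gamma(\W)^2$.
\end{corollary}

The proof is in App.~\ref{app:mech}.

\subsection{Proof of the lower bound}\label{sec:lb:proof}

The proof converts an arbitrary algorithm into a surrogate workload. Column $i$ of the surrogate is a weighted average of the change in the expected output when one tuple is added to cell $i$. The variance of the algorithm then controls $\gamma(\W')$, and its bias controls $\W-\W'$. The average is taken over a distribution on the box that is built from a worst-case correlation matrix.

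Privacy enters only through the next inequality, due to Nishiyama~\cite{Nish}. A short proof is included in App.~\ref{app:stable}.

\begin{lemma}\label{lem:hell}
Suppose two distributions have affinity at least $(1+\nu^2/4)^{-1/2}$. If a real statistic has means $a_0,a_1$ and finite standard deviations $\sigma_0,\sigma_1$ under them, then $|a_1-a_0|\le\frac\nu2(\sigma_0+\sigma_1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the error is finite. Let $f(\x)$ be the mean of $\alg(\x)$ and let $\Sig(\x)$ be its covariance matrix.

\medskip\noindent\emph{The distribution on data vectors.}
Consider
\[\Phi(\W',\C)=\frac{\gamma(\W')^2}{s^2\nu^2}+\tr\big((\W-\W')\HH\C\HH(\W-\W')^T\big).\]
This function is continuous, convex in $\W'$, and affine in $\C$. The correlation matrices form a compact convex set. By the minimax theorem, there is a correlation matrix $\C$ such that
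\begin{equation}\label{eq:saddle}
\Phi(\W',\C)\ge\shr_{s\nu}(\W)\qquad\text{for every }\W'.
\end{equation}
Write $\C=\mathbf\Xi^T\mathbf\Xi$, where the columns $\xi_1,\dots,\xi_n$ of $\mathbf\Xi$ are unit vectors in $\mathbb R^n$. Draw a standard Gaussian vector $\g\in\mathbb R^n$ and set
\[\theta_i=s\,\xi_i^T\g,\qquad p_i=\frac{1+\sin\theta_i}{2}.\]
Given $\g$, draw the counts $x_i\sim\mathrm{Binomial}(b_i,p_i)$ independently. Then $\x\in\XX$, and
\begin{equation}\label{eq:trig}
\E\cos\theta_i=e^{-s^2/2},\qquad|\cos\theta_i|=2\sqrt{p_i(1-p_i)}.
\end{equation}
Put $\bar\Sig=\E\,\Sig(\x)$. The worst-case error is at least the average error, so
\begin{equation}\label{eq:split}
\err(\alg,\W)\ge\tr(\bar\Sig)+\E\|\W\x-f(\x)\|_2^2 .
\end{equation}

\medskip\noindent\emph{The surrogate workload.}
View $x_i$ as a sum of $b_i$ Bernoulli trials, and let $\x^{(i)}$ be $\x$ with the last trial of cell $i$ omitted. Given $\g$ and $\x^{(i)}$, the vector $\x$ equals $\x^{(i)}+\ee_i$ with probability $p_i$ and equals $\x^{(i)}$ otherwise. These two vectors are neighbors in $\XX$. Define $\W'$ by its columns:
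\[\mathbf d_i=f(\x^{(i)}+\ee_i)-f(\x^{(i)}),\qquad\w_i'=e^{s^2/2}\,\E[\cos\theta_i\cdot\mathbf d_i].\]

\medskip\noindent\emph{The variance term.}
Fix a cell $i$ and a vector $\uu\in\mathbb R^m$. Let $\sigma_0^2=\uu^T\Sig(\x^{(i)})\uu$ and $\sigma_1^2=\uu^T\Sig(\x^{(i)}+\ee_i)\uu$. Lemma~\ref{lem:hell}, equation~\eqref{eq:trig}, and the Cauchy--Schwarz inequality give
\[|\cos\theta_i\cdot\uu^T\mathbf d_i|\le\nu\sqrt{p_i(1-p_i)}\,(\sigma_0+\sigma_1)\le\nu\sqrt{(1-p_i)\sigma_0^2+p_i\sigma_1^2}.\]
The quantity under the last square root has expectation $\uu^T\bar\Sig\uu$. By Jensen's inequality,
\[(\uu^T\w_i')^2\le e^{s^2}\nu^2\,\uu^T\bar\Sig\uu .\]
Thus $\w_i'\w_i'^T\preceq e^{s^2}\nu^2\bar\Sig$ for every $i$, and Prop.~\ref{prop:gamma}(i) gives
\begin{equation}\label{eq:var}
\tr(\bar\Sig)\ge e^{-s^2}\gamma(\W')^2/\nu^2 .
\end{equation}

\medskip\noindent\emph{The bias term.}
Let $G(\g)=\E[\W\x-f(\x)\mid\g]$. This is a polynomial in $p_1,\dots,p_n$. As a function of $\g$, it is therefore smooth and bounded, with bounded derivatives. Differentiating the binomial probabilities gives
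\[\frac{\partial G}{\partial p_i}=b_i\big(\w_i-\E[\mathbf d_i\mid\g]\big).\]
The gradient of $p_i$ with respect to $\g$ is $\frac s2\cos\theta_i\cdot\xi_i$. By Gaussian integration by parts, $\E[G(\g)\g^T]$ equals the expected Jacobian of $G$. Hence
\begin{align*}
\E[G(\g)\g^T]&=\sum_i\frac{sb_i}{2}\,\E\big[\cos\theta_i\cdot(\w_i-\mathbf d_i)\big]\,\xi_i^T\\
&=se^{-s^2/2}\sum_i\frac{b_i}{2}(\w_i-\w_i')\,\xi_i^T
\ =\ se^{-s^2/2}(\W-\W')\HH\mathbf\Xi^T .
\end{align*}
The coordinates of $\g$ are orthonormal random variables. Applying Jensen's inequality and then Bessel's inequality to each coordinate of $G$, we obtain
\begin{align}
\E\|\W\x-f(\x)\|_2^2\ \ge\ \E\|G(\g)\|_2^2\ &\ge\ \big\|\E[G(\g)\g^T]\big\|_F^2\nonumber\\
&=\ s^2e^{-s^2}\tr\big((\W-\W')\HH\C\HH(\W-\W')^T\big).\label{eq:bias}
\end{align}

Substituting \eqref{eq:var} and \eqref{eq:bias} into \eqref{eq:split} gives $\err(\alg,\W)\ge s^2e^{-s^2}\Phi(\W',\C)$. The theorem follows from \eqref{eq:saddle}.
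\end{proof}

The correlations between cells are essential to this argument. Taking $\C=\I$ would replace $\beta(\B)$ by $\|\B\HH\|_F^2$. For the histogram in Example~\ref{ex:reverse}, this weakens the bound by a factor of order $1/\mu$.

\section{Analysis of the SVD Bound}\label{sec:analysis}

We now relate the shrinkage bound to singular values. Throughout this section the box has uniform capacity $b$, and
\[k_0=\mu bn/2 .\]
For integers $k\ge0$ let $\Lambda(k)=\lambda_1+\dots+\lambda_k$, and interpolate linearly between integers. The function $\Lambda$ is nondecreasing and concave, and $\svdb(\W)=\Lambda(n)^2/n$. Proofs are in App.~\ref{app:tight} and App.~\ref{app:loose}.

\subsection{The tightness of the truncated bound}

\begin{definition}[Homogeneous workload]
A workload is \emph{homogeneous} if the orthogonal projection onto each eigenspace of $\W^T\W$ has constant diagonal.
\end{definition}

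A workload is homogeneous whenever a transitive group of permutations of the cells preserves $\W^T\W$, because these permutations also preserve each projection. This covers both classes for which Li and Miklau proved their bound tight. For variable-agnostic workloads, every permutation preserves $\W^T\W$. For weighted data cubes, one can permute the values of each attribute separately.

\begin{theorem}\label{thm:homog}
For a homogeneous workload and uniform capacity $b$,
\[\shr_\mu(\W)=\frac1{n\mu^2}\,\max_{k\ge0}\frac{\Lambda(k)^2}{1+(k/k_0)^2}.\]
An optimal surrogate replaces each $\lambda_j$ by $(\lambda_j-\tau)_+$ for a suitable $\tau\ge0$. In particular,
\[\frac{\Lambda(k_0)^2}{2n\mu^2}\le\shr_\mu(\W)\le\frac{\Lambda(k_0)^2}{n\mu^2}.\]
\end{theorem}

For homogeneous workloads and $\mu\le1$, the SVD bound therefore holds for all $\mu$-GDP mechanisms, up to a constant, exactly when the largest $k_0$ singular values carry a constant fraction of the sum. If the rank is much smaller than $k_0$, almost nothing is lost.

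\begin{corollary}\label{cor:rank}
For a homogeneous workload of rank $r$ and uniform capacity $b$, every $\nu$-stable algorithm has error at least $e^{-4r/(\nu bn)}\,\svdb(\W)/\nu^2$.
\end{corollary}

\begin{example}
The workload of all $j$-way marginals on $d$ binary attributes has $n=2^d$ and rank $r=\sum_{i\le j}\binom di$. Suppose $\mu\to0$ and $r=o(\mu2^d)$. Then the optimal error on duplicate-free relations is $(1-o(1))\,\svdb(\W)/\mu^2$. In this regime, the data cube strategy of~\cite{LM} is asymptotically optimal among all $\mu$-GDP mechanisms.
\end{example}

\begin{example}
The workload $\allpred(n)$ contains all $2^n$ queries with coefficients in $\{0,1\}$. It has $\W^T\W=2^{n-2}(\I+\mathbf 1\mathbf 1^T)$, so $\Lambda(k)=2^{n/2-1}(\sqrt{n+1}+k-1)$ for $1\le k\le n$. On bit vectors with $2/n\le\mu\le1$, the optimal error per query is $\Theta(n+1/\mu^2)$. The matrix mechanism needs $\Theta(n/\mu^2)$.
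\end{example}

The workload $\allrange(n)$ of all $n(n+1)/2$ interval queries is not homogeneous in general. Its singular vectors are flat enough for the same method to apply.

\begin{theorem}\label{thm:range}
On bit vectors, as $\mu\to0$ and $\mu n\to\infty$,
\[\opt_\mu(\allrange(n))=(1+o(1))\,\frac{n^2\ln^2(\mu n)}{\pi^2\mu^2}.\]
\end{theorem}

\subsection{The looseness of spectral bounds}

Without homogeneity, truncation at $k_0$ does not give a valid lower bound. Bounding the data can even reverse which of two workloads is harder.

\begin{example}\label{ex:reverse}
Let $b=1$ and $\mu\le1$, and suppose that $k=\mu n/2$ is an integer dividing $n$. Let $\W_1$ be a histogram with $k$ equal buckets. Let $\W_2$ consist of $k$ single-cell counts, each scaled by $\sqrt{n/k}$. The two workloads have the same singular values. The matrix mechanism has optimal error $n/(2\mu)$ on $\W_1$ and $n/\mu^2$ on $\W_2$. On bit vectors, $\shr_\mu(\W_1)=n/(4\mu)$ by Theorem~\ref{thm:homog}, so $\W_1$ still needs error $\Omega(n/\mu)$. But a constant answer to $\W_2$ has error $n/4$.
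\end{example}

The next theorem identifies what the spectrum alone can guarantee.

\begin{definition}[Shrunken SVD bound]
For $\kappa>0$,
\[\svdb_\kappa(\W)=\min_{\tau\ge0}\Big\{\frac1n\Big(\sum_j(\lambda_j-\tau)_+\Big)^2+\kappa^2\sum_j\min(\lambda_j,\tau)^2\Big\}.\]
\end{definition}

\begin{theorem}\label{thm:spectral}
Let the box have uniform capacity $b$, let $\mu\le1$, and put $\kappa=\mu b/2$. Every workload satisfies
\[\opt_\mu(\W)\ge\frac{\svdb_\kappa(\W)}{3.1\,\mu^2}.\]
Conversely, for all $\lambda_1\ge\dots\ge\lambda_n\ge0$, some workload on $n$ cells with these singular values satisfies $\opt_\mu(\W)\le12\,\svdb_\kappa(\W)/\mu^2$.
\end{theorem}

Consequently, no lower bound that depends only on $n$, $b$, $\mu$ and the singular values can exceed ours by a factor of more than $38$, for any spectrum.

Li and Miklau also strengthened their bound by projecting onto subsets of the cells. Their \emph{supreme} bound $\ssvdb(\W)$ is the largest value of $\svdb$ over all nonempty column submatrices of $\W$. It satisfies $\ssvdb(\W)\le\gamma(\W)^2$, and they gave no guarantee on its quality. Let
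\[h_n=\sum_{i=1}^n\big(\sqrt i-\sqrt{i-1}\big)^2=\tfrac14\ln n+O(1).\]

\begin{theorem}\label{thm:supreme}
The maximum of $\gamma(\W)^2/\ssvdb(\W)$ over nonzero workloads on $n$ cells is exactly $h_n$. Its supremum over workloads of rank $r$, on any number of cells, is $\frac14\ln r+O(\ln\ln r)$ as $r\to\infty$.
\end{theorem}

By Cor.~\ref{cor:wide}, $\opt_\mu(\W)=\Theta(\gamma(\W)^2/\mu^2)$ when $1/b\le\mu\le1$. In this range the supreme bound therefore approximates the error of all mechanisms within a factor of $O(\log r)$, and this order is best possible.

\section{Comparison of Mechanisms}\label{sec:compare}

Table~\ref{tab} compares the matrix mechanism with the best mechanism on bit vectors. Its entries follow from Theorems~\ref{thm:opt}, \ref{thm:homog} and~\ref{thm:range}, together with equation~\eqref{eq:rangegamma} in the appendix.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
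\begin{tabular}{l|c|c}
Workload & Matrix mechanism & Best mechanism\\\hline
Identity & $1/\mu^2$ & $\Theta(1)$\\
$\allpred(n)$ & $\Theta(n/\mu^2)$ & $\Theta(n+1/\mu^2)$\\
$\allrange(n)$ & $\sim2\ln^2(n)/(\pi\mu)^2$ & $\sim2\ln^2(\mu n)/(\pi\mu)^2$
\end{tabular}
\caption{Optimal squared error per query on bit vectors under $\mu$-GDP, for $2/n\le\mu\le1$. The last row assumes $\mu\to0$ and $\mu n\to\infty$.}\label{tab}
\end{table}

\subsection{Dependence on the privacy parameter}

The comparison in~\cite{LM} found that the root mean squared error of the matrix mechanism grows as $1/\epsilon$. For data-dependent methods such as multiplicative weights~\cite{HR}, it grows as $\sqrt{N/\epsilon}$ on databases of size $N$, up to logarithmic factors. On a box, shrinkage alone gives the better dependence.

\begin{proposition}\label{prop:rate}
For every workload and every box, $\shr_\mu(\W)\le\frac1{4\mu}\sum_ib_i\|\w_i\|_2^2$.
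\end{proposition}

The proof is in App.~\ref{app:mech}. Equality holds for $\W_1$ in Example~\ref{ex:reverse}. Suppose the query coefficients lie in $[-1,1]$, and let $N=\sum_ib_i$ be the size of the largest database in the box. For $\epsilon\le1$, the root mean squared error per query is then at most
\[\tfrac12\sqrt{N/\epsilon}\,\big(2\ln(2/\delta)\big)^{1/4},\]
with no logarithmic dependence on $m$ or $n$.

\subsection{Where data-dependency helps}

Theorem~\ref{thm:opt} does not extend to the error of the worst query.

\begin{example}
Let $\W$ be an $n\times n$ Hadamard matrix, and let $b=1$, $\epsilon=n^{-1/2}$ and $\delta=n^{-2}$. Then $\mu=P(\epsilon,\delta)^{-1/2}\le n^{-1/2}$. Suppose a shrunken matrix mechanism answers every query on every bit vector with mean squared error at most $\alpha^2$. Its total variance is at most $n\alpha^2$, so $\|\W'\|_*\le\sqrt n\,\gamma(\W')\le n\mu\alpha$. Its bias is at most $\alpha$ on each query, so each row of $\W-\W'$ has $L_1$ norm at most $2\alpha$. Therefore
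\[n^2=\langle\W',\W\rangle+\langle\W-\W',\W\rangle\le n^{3/2}\mu\alpha+2n\alpha,\]
and $\alpha\ge n/3$. Multiplicative weights answers every query within $\tilde O(n^{3/4})$ with high probability~\cite{HR}.
\end{example}

\section{Related Work}

The matrix mechanism is due to Li et al.~\cite{LHRMM}. The SVD bound, its supreme version, and its tightness for data cubes are due to Li and Miklau~\cite{LM}. Lebeda, Nikolov and Tang~\cite{LNT} give explicit mechanisms for weighted marginals and product queries that are exactly optimal among factorization mechanisms.

Lower bounds for bit vectors begin with the reconstruction attack of Dinur and Nissim~\cite{DN}. Muthukrishnan and Nikolov~\cite{MN} derived workload-specific bounds from hereditary discrepancy. Nikolov, Talwar and Zhang~\cite{NTZ} used these to show that correlated Gaussian noise is optimal up to polylogarithmic factors when counts are unrestricted. Nikolov~\cite{Nik} studied multisets of $N$ tuples and obtained a polylogarithmic approximation from the largest $\epsilon N$ eigenvalues of the noise covariance. His truncation resembles that of Theorem~\ref{thm:homog}, but the lower bound relies on repeated tuples and does not hold on bit vectors.

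The closest results to ours are those of Edmonds, Nikolov and Ullman~\cite{ENU} and of Nikolov and Tang~\cite{NT}. The former prove a lower bound of order $\gamma(\W)^2/\epsilon^2$ for data-independent noise. They extend it to all mechanisms on sufficiently large databases by a reduction from~\cite{BDKT}. The latter prove such a bound for unbiased mechanisms. We take from these papers the idea of showing that the output covariance dominates every column of a matrix; a related argument appears in~\cite{KRSU}. When $\nu b$ is at least a constant, a two-point version of that argument suffices for Cor.~\ref{cor:wide} up to constants. Our contribution is to apply it to a surrogate extracted from a biased mechanism, while controlling the remainder in the norm determined by the box. For prefix sums, Henzinger, Upadhyay and Upadhyay~\cite{HUU} give a lower bound for all mechanisms with the correct $\log^2n$ dependence on $n$.

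Several other ingredients have earlier sources. The integration by parts follows the van Trees inequality~\cite{GL} and its relatives in privacy, fingerprinting~\cite{BUV} and the score attack~\cite{CWZ}. A trigonometric parametrization of Bernoulli probabilities is used in Tardos's codes~\cite{Tardos}. Mapping a correlation matrix to Gaussian variables and retaining the linear part is the standard proof of the positive semidefinite Grothendieck inequality~\cite{AN}. The first part of Theorem~\ref{thm:supreme} combines the known dual formula for $\gamma$ with a standard decomposition into level sets.

In statistics, Donoho, Liu and MacGibbon~\cite{DLM} showed that linear estimators of a Gaussian mean are nearly minimax over boxes. Juditsky and Nemirovski~\cite{JN} treat general linear observations with a logarithmic loss. In those results the observation process is fixed. In Theorem~\ref{thm:opt}, the competing mechanism may use any private observation of the data.

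\section{Conclusion}

When cell counts lie in known ranges, the matrix mechanism with shrinkage has worst-case total squared error within a factor of $3.1$ of the best $\mu$-GDP mechanism, for every workload and every $\mu\le1$. For data cubes with uniform capacities, this error is described by the SVD bound truncated at $\mu bn/2$ singular values. The best limiting constant in Theorem~\ref{thm:opt}(i) lies between $\pi/2$ and $e$, and we have not determined it. For duplicate-free relations with at most $N$ tuples, our lower bound applies to every projection onto $N$ cells. We do not know whether the hardest such projection determines the optimal error.

\appendix
\section{Proofs}\label{app}

\subsection{Privacy and stability}\label{app:stable}

\begin{proof}[Proof of Prop.~\ref{prop:stable}]
The affinity of $N(0,1)$ and $N(\mu,1)$ is $e^{-\mu^2/8}$, and applying a common randomized map cannot decrease affinity. This proves the first claim.

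For all numbers $p,q\ge0$,
\[2\cosh(\epsilon/2)\sqrt{pq}\ \ge\ p+q-(p-e^\epsilon q)_+-(q-e^\epsilon p)_+ .\]
If $e^{-\epsilon}\le p/q\le e^\epsilon$, this follows on dividing by $\sqrt{pq}$. If $p\ge e^\epsilon q$, the right side is $(1+e^\epsilon)q=2\cosh(\epsilon/2)\,e^{\epsilon/2}q$, which is at most the left side. The remaining case is symmetric. Now integrate with $p$ and $q$ the two output densities. Privacy bounds the integral of each positive part by $\delta$. The affinity is therefore at least $(1-\delta)/\cosh(\epsilon/2)$, as claimed.

For $\epsilon\le1$ and $\delta\le\epsilon^2/16$, we have $\cosh^2(\epsilon/2)\le1+0.28\epsilon^2$ and $(1-\delta)^{-2}\le1+0.14\epsilon^2$. Their product is at most $1+\epsilon^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hell}]
Let $T$ be the statistic, and let $\psi_0,\psi_1$ be the square roots of the two densities. They are unit vectors in $L^2$, and their inner product $\rho$ is the affinity. We have
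\[(a_1-a_0)\rho=\langle\psi_1,(T-a_0)\psi_0\rangle-\langle\psi_0,(T-a_1)\psi_1\rangle .\]
The vector $(T-a_0)\psi_0$ has norm $\sigma_0$ and is orthogonal to $\psi_0$. The component of $\psi_1$ orthogonal to $\psi_0$ has norm $\sqrt{1-\rho^2}$. So the first term has absolute value at most $\sigma_0\sqrt{1-\rho^2}$, and likewise the second at most $\sigma_1\sqrt{1-\rho^2}$. Finally, $\sqrt{1-\rho^2}/\rho\le\nu/2$.
\end{proof}

\subsection{The shrinkage bound}\label{app:mech}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
For (i), take $\C=\I$ for the lower bound and use $\tr(\C)=n$ for the upper bound.

For (ii), the matrices with $\gamma(\Z)\le1$ are the products $\R\A$ with $\|\R\|_F\le1$ and $\Delta_\A\le1$. For fixed $\A$, the maximum of $\langle\B\HH,\R\A\rangle$ is $\|\B\HH\A^T\|_F$, whose square is $\tr(\B\HH\A^T\A\HH\B^T)$. The matrix $\A^T\A$ ranges over all positive semidefinite matrices with diagonal entries at most one. Raising these entries to one does not decrease the trace, so the maximum of the square is $\beta(\B)$.
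\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:wide}]
Fix $\W'$ and let $\B=\W-\W'$. By Prop.~\ref{prop:gamma}(ii) and Lemma~\ref{lem:beta}(i), $\gamma(\B)\le\frac2b\sqrt{\beta(\B)}$. The triangle and Cauchy--Schwarz inequalities give
\[\gamma(\W)^2\le\Big(\gamma(\W')+\frac2b\sqrt{\beta(\B)}\Big)^2\le\Big(\mu^2+\frac4{b^2}\Big)\Big(\frac{\gamma(\W')^2}{\mu^2}+\beta(\B)\Big).\]
Hence $\shr_\mu(\W)\ge\gamma(\W)^2/(\mu^2+4/b^2)$ for every $\mu$. Put $t=2/(\nu b)$. Theorem~\ref{thm:main} now bounds the error below by
\[\frac{e^{-s^2}}{1+t^2/s^2}\cdot\frac{\gamma(\W)^2}{\nu^2}.\]
Take $s=1$ for the first bound. For the second, take $s^2=t$ and use $1+t\le e^t$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:rate}]
Use the inner product $\langle\B,\Z\rangle_\HH=\langle\B\HH,\Z\rangle$ and its norm $\|\cdot\|_\HH$. By Lemma~\ref{lem:beta}(ii), $\sqrt\beta$ is the norm dual to $\gamma$. So the convex conjugate of $\gamma^2/(2\mu)$ is $\mu\beta/2$.

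Let $\W'$ minimize $\frac12\|\W-\W'\|_\HH^2+\gamma(\W')^2/(2\mu)$, and put $\B=\W-\W'$. Then $\B$ is a subgradient of $\gamma^2/(2\mu)$ at $\W'$. The equality case of Fenchel's inequality gives
\[\frac{\gamma(\W')^2}{2\mu}+\frac{\mu\,\beta(\B)}2=\langle\W',\B\rangle_\HH\le\frac14\|\W'+\B\|_\HH^2=\frac18\sum_ib_i\|\w_i\|_2^2 .\]
Multiply by $2/\mu$.
\end{proof}

\subsection{Tightness of the truncated bound}\label{app:tight}

Theorems~\ref{thm:homog} and~\ref{thm:range} use the same lower bound on the program.

\begin{lemma}\label{lem:cert}
Let the box have uniform capacity $b$. Suppose that $t_1,\dots,t_r\in[0,1]$ have sum $k$, and that $\sum_jt_j\vv_j(i)^2\le\alpha k/n$ for every cell $i$. Then
\[\shr_\mu(\W)\ge\frac{\big(\sum_jt_j\lambda_j\big)^2}{n\mu^2\,(1+\alpha k^2/k_0^2)} .\]
\end{lemma}

\begin{proof}
Let $\Z=\sum_jt_j\uu_j\vv_j^T$. Then $\|\Z\|_{\rm op}\le1$, and $\gamma(\Z)^2\le\alpha k^2/n$ by Prop.~\ref{prop:gamma}(iii). For any decomposition $\W=\W'+\B$, Lemma~\ref{lem:beta}(ii) and Prop.~\ref{prop:gamma}(ii) give
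\[\sum_jt_j\lambda_j=\langle\W',\Z\rangle+\langle\B,\Z\rangle\le\|\W'\|_*+\frac2b\gamma(\Z)\sqrt{\beta(\B)}\le\sqrt n\,\gamma(\W')+\frac{2k\sqrt\alpha}{b\sqrt n}\sqrt{\beta(\B)} .\]
By Cauchy--Schwarz, the square of the right side is at most
\[\Big(n\mu^2+\frac{4\alpha k^2}{b^2n}\Big)\Big(\frac{\gamma(\W')^2}{\mu^2}+\beta(\B)\Big).\]
The first factor equals $n\mu^2(1+\alpha k^2/k_0^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homog}]
Assume $\W\ne\mathbf 0$. Since $\Lambda$ is constant beyond $r$, the maximum may be restricted to $k\le r$. Given such a $k$, give weight $t_j=1$ to whole eigenspaces in decreasing order of singular value, and spread the remaining weight evenly over the next eigenspace, so that $\sum_jt_j=k$. Then $\sum_jt_j\lambda_j=\Lambda(k)$. By homogeneity, Lemma~\ref{lem:cert} applies with $\alpha=1$. This shows that $\shr_\mu(\W)$ is at least the stated maximum.

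For the reverse inequality, let $\W'=\sum_j(\lambda_j-\tau)_+\uu_j\vv_j^T$ and $a(\tau)=\sum_j(\lambda_j-\tau)_+$. Homogeneity and Prop.~\ref{prop:gamma}(iii) give $\gamma(\W')^2\le a(\tau)^2/n$. Lemma~\ref{lem:beta}(i) gives $\beta(\W-\W')\le nb^2\tau^2/4$. Thus
\[n\mu^2\,\shr_\mu(\W)\le a(\tau)^2+k_0^2\tau^2 .\]
The right side is convex in $\tau\ge0$ and has negative right derivative at zero. Let $\tau>0$ minimize it, and write $a=a(\tau)$. The optimality condition says that $k_0^2\tau=ak$ for some real $k$ with
\[\#\{j:\lambda_j>\tau\}\le k\le\#\{j:\lambda_j\ge\tau\}.\]
For this $k$ we have $\Lambda(k)=a+k\tau=a(1+k^2/k_0^2)$. Therefore
\[a^2+k_0^2\tau^2=a^2(1+k^2/k_0^2)=\frac{\Lambda(k)^2}{1+k^2/k_0^2},\]
which proves the formula.

Taking $k=k_0$ gives the first of the two final inequalities. The second follows from $\Lambda(k)\le\max(1,k/k_0)\Lambda(k_0)$, which holds by monotonicity and concavity.
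\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:rank}]
Assume $r\ge1$ and put $t=2r/(\nu bn)$. Apply Theorem~\ref{thm:main}, and then Theorem~\ref{thm:homog} with $\mu=s\nu$ and $k=r$. The error is at least $e^{-s^2}(1+t^2/s^2)^{-1}\svdb(\W)/\nu^2$. Take $s^2=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The $(i,i')$ entry of $\W^T\W$ is $\min(i,i')\,(n+1-\max(i,i'))$. This matrix is $n+1$ times the inverse of the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. Hence
\[\lambda_j=\frac{\sqrt{n+1}}{2\sin\frac{\pi j}{2(n+1)}}=\frac{(n+1)^{3/2}}{\pi j}+O(\sqrt n),\qquad\vv_j(i)^2=\frac{1-\cos\frac{2\pi ij}{n+1}}{n+1}.\]
It follows that $\Lambda(k)=\frac{(n+1)^{3/2}}\pi(\ln k+O(1))$, uniformly for integers $1\le k\le n$.

For the lower bound, a $\mu$-GDP algorithm is $\nu$-stable with $\nu=(1+o(1))\mu$. Choose $s^2=1/\ln(\mu n)$ and $k=\lfloor s^2\nu n\rfloor$. Eventually $1\le k\le n$, and $\ln k=(1+o(1))\ln(\mu n)$. Apply Lemma~\ref{lem:cert} with privacy parameter $s\nu$, weight one on the first $k$ singular values, and $\alpha=2$. The ratio $k/k_0$ is then at most $2s$. By Theorem~\ref{thm:main}, the error is at least
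\[\frac{e^{-s^2}\Lambda(k)^2}{n\nu^2(1+8s^2)}=(1-o(1))\frac{n^2\ln^2(\mu n)}{\pi^2\mu^2}.\]

For the upper bound, let $\W_k=\sum_{j\le k}\lambda_j\uu_j\vv_j^T$. Young's inequality~\cite{Young} states that $\sum_{j=1}^k\cos(j\phi)/j\ge-1$ for all $k$ and all real $\phi$. Together with the estimate for $\lambda_j$, it gives
\[\sum_{j\le k}\lambda_j\vv_j(i)^2\le\frac{\Lambda(k)+O(n^{3/2})}{n+1}\qquad\text{for every }i.\]
Parts (ii) and (iii) of Prop.~\ref{prop:gamma} now imply
\begin{equation}\label{eq:rangegamma}
\gamma(\W_k)=\frac n\pi(\ln k+O(1)),\qquad1\le k\le n.
\end{equation}
Use the surrogate $\W_k$ with $k=\lceil\mu n\rceil$. Its bias term is $\beta(\W-\W_k)\le n\lambda_{k+1}^2/4=O(n^2/\mu^2)$, which is of lower order than its variance term.
\end{proof}

\subsection{Looseness of spectral bounds}\label{app:loose}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $\W'$ have singular values $a_1\ge\dots\ge a_n$. Mirsky's inequality~\cite{HJ} states that $\|\W-\W'\|_F^2\ge\sum_j(\lambda_j-a_j)^2$. With Prop.~\ref{prop:gamma}(ii) and Lemma~\ref{lem:beta}(i), it gives
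\[\mu^2\,\shr_\mu(\W)\ge\min_{a_1,\dots,a_n\ge0}\Big\{\frac1n\Big(\sum_ja_j\Big)^2+\kappa^2\sum_j(\lambda_j-a_j)^2\Big\}.\]
The optimality conditions give $a_j=(\lambda_j-\tau)_+$ with $\tau=\sum_ja_j/(n\kappa^2)$. So the minimum equals $\svdb_\kappa(\W)$, and the first claim follows from Theorem~\ref{thm:opt}(i).

For the converse, let $\tau$ attain the minimum that defines $\svdb_\kappa$, and put
\[a=\sum_j(\lambda_j-\tau)_+,\qquad q=\sum_j\min(\lambda_j,\tau)^2,\qquad J=\#\{j:\lambda_j>2\tau\},\qquad t=\max(J,\lfloor n/2\rfloor).\]
We construct a block diagonal workload with two blocks. The first is the diagonal matrix with entries $\lambda_j$ for $J<j\le t$; it may be empty. The second has $n_1=n-(t-J)\ge n/2$ cells. Its rows are $\lambda_j\vv_j^T$ for the remaining indices $j$, where the $\vv_j$ form an orthonormal basis of $\mathbb R^{n_1}$. Every real symmetric matrix is orthogonally similar to one with constant diagonal~\cite{HJ}. We can therefore choose the basis so that $\sum_{j\le J}\lambda_j\vv_j\vv_j^T$ has constant diagonal.

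Let $\W'$ retain the rows with $j\le J$ and set the others to zero. For these rows $\lambda_j\le2(\lambda_j-\tau)$, so Prop.~\ref{prop:gamma}(iii) gives
\[\gamma(\W')^2\le(2a)^2/n_1\le8a^2/n .\]
For $\B=\W-\W'$ and any correlation matrix $\C$,
\[\tr(\B\C\B^T)\le\sum_{J<j\le t}\lambda_j^2+n\lambda_{t+1}^2 .\]
The sum is at most $4q$. If $t=n$, the last term is zero. Otherwise $\lambda_{t+1}\le2\min(\lambda_j,\tau)$ for each of the $t+1>n/2$ indices $j\le t+1$, so the last term is at most $8q$. Therefore
\[\mu^2\,\opt_\mu(\W)\le8a^2/n+12\kappa^2q\le12\,\svdb_\kappa(\W).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supreme}]
Let $p$ attain the maximum in Prop.~\ref{prop:gamma}(iv). Order the cells so that $d_i=\sqrt{p_i}$ is nonincreasing, and put $d_{n+1}=0$. Let $\mathbf\Pi_k$ be the projection onto the first $k$ coordinates. Then
\[\diag(d_1,\dots,d_n)=\sum_k(d_k-d_{k+1})\mathbf\Pi_k,\qquad\|\W\mathbf\Pi_k\|_*^2\le k\,\ssvdb(\W).\]
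The triangle and Cauchy--Schwarz inequalities give
\[\frac{\gamma(\W)}{\sqrt{\ssvdb(\W)}}\le\sum_k(d_k-d_{k+1})\sqrt k=\sum_kd_k\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt{h_n}.\]
For the diagonal workload with entries $\sqrt i-\sqrt{i-1}$, Prop.~\ref{prop:gamma}(iv) gives $\gamma(\W)^2=h_n$. Its $k$ largest entries sum to $\sqrt k$, so $\ssvdb(\W)=1$. This proves the first claim. Taking $n=r$ also gives the lower bound in the second claim.

For the upper bound in terms of rank, we use the theorem of Batson, Spielman and Srivastava~\cite{BSS}. It states that if vectors $\mathbf y_i$ span a space of dimension $\ell$ and $0<\eta<1$, then there are weights $\omega_i\ge0$, of which $O(\ell/\eta^2)$ are nonzero, such that
\[(1-\eta)\sum_i\mathbf y_i\mathbf y_i^T\preceq\sum_i\omega_i\mathbf y_i\mathbf y_i^T\preceq(1+\eta)\sum_i\mathbf y_i\mathbf y_i^T .\]
Apply it to $\mathbf y_i=\sqrt{p_i}\,(\w_i,1)$, for which $\ell\le r+1$. The two diagonal blocks give
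\[\sum_i\omega_ip_i\le1+\eta,\qquad\sum_i\omega_ip_i\w_i\w_i^T\succeq(1-\eta)\sum_ip_i\w_i\w_i^T .\]
Let $\W_S$ consist of the columns with $\omega_ip_i>0$. Normalize these weights to sum to one. Since the trace of the square root is monotone, Prop.~\ref{prop:gamma}(iv) gives $\gamma(\W_S)^2\ge\frac{1-\eta}{1+\eta}\gamma(\W)^2$. The first claim, applied to $\W_S$, now yields
\[\gamma(\W)^2\le\frac{1+\eta}{1-\eta}\,h_{|S|}\,\ssvdb(\W),\qquad|S|=O(r/\eta^2).\]
Taking $\eta=1/\ln r$ completes the proof.
\end{proof}

\end{document}
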